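# Semi-Synchronous Federated Learning: Logarithmically Many Devices Are Necessary and Sufficient for Acceleration by Staleness

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semi-synchronous federated learning, the server updates the model with stale gradients, and its scheduling policy decides how stale they are. We determine when this freedom improves the convergence exponent on smooth convex objectives. Consider $n$ user equipments (UEs), $K$ rounds, and any predetermined policy with nonnegative weights and unrestricted staleness. If $n=o(\log K)$, the optimal worst-case squared gradient norm is $K^{-\log_2(1+\sqrt2)+o(1)}$, which is already attained without staleness. If $n/\log K\to\infty$, it is $K^{-2+o(1)}$, the rate of Nesterov acceleration. Every exponent strictly between the two requires, and is attained with, $\Theta(\log K)$ UEs.

## I. Introduction

Federated learning (FL) trains a model from gradients that UEs upload to a server. Synchronous training waits for all of them. Semi-synchronous training updates the model from a subset, while the other UEs keep working on older copies. You *et al.* [1] studied this mechanism for personalized FL and asked which scheduling policy minimizes the training loss. They optimized a surrogate: an upper bound that grows with the staleness threshold and does not depend on the order of the uploads. The best convergence that scheduling can produce was left undetermined.

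Analyses such as [2], [3] bound the damage caused by staleness. Mitliagkas *et al.* [4] showed that random staleness can act like momentum, which suggests that it might also help. The benchmark is gradient descent with the best predetermined stepsizes. Its exponent is

$$p_\star=\log_2(1+\sqrt2)\approx1.2716.$$

Altschuler and Parrilo [5] attained this exponent for the objective gap, and Grimmer, Shu and Wang [6] attained it for the squared gradient norm. Following lower bounds of Ma and Chen [7] and of Jung, Cho and Yun [8], Ye and Liu [9] proved that it is optimal for the objective gap. Jeong and Hong [10] sharpened that result.

These lower bounds concern methods that use each gradient once and immediately. Staleness creates two difficulties. (1) A UE can keep a gradient for arbitrarily long and contribute it many times, so there is no time scale beyond which the method looks like gradient descent. (2) A long step can be spread over many gradients and rounds. Losing a constant factor at each such step changes the exponent.

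This paper makes the following contributions.

- We prove that, for every $p>p_\star$, every policy with $n$ UEs has worst-case error at least $C_p^{-n}K^{-p}$. No bound on staleness is assumed. The result covers both the gradient norm and the objective gap.
- We give a nested policy that attains any exponent below $2$ with $O(\log K)$ UEs. Its analysis allows noisy and heterogeneous gradients.
- We conclude that the optimal exponent moves from $p_\star$ to $2$ at the scale $n=\Theta(\log K)$.

The lower bound adapts the chain of Huber functions and the extremal argument of [8], and the circular bending function of [9]. Its new parts are a version of bending that tolerates stale gradients and an induction on the number of UEs. The nested policy draws on accelerated outer loops [11], time-reversed methods for the gradient norm [12], [13], and De Giorgi's energy dissipation inequality [14].

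Section II describes the mechanism and Section III formulates the problem. Section IV analyses the nested policy. Section V proves the lower bound and the threshold.

## II. Semi-Synchronous Federated Learning Mechanism

### A. Review: The Semi-Synchronous Update

The server minimizes $F=\frac1n\sum_iF_i$. In personalized FL, $F_i$ is the loss of UE $i$ after a local adaptation step; ordinary FL is the case without adaptation. Each UE holds one copy of the model. In round $k$, the copy at UE $i$ has staleness $\tau_k^i$, and the server computes

$$w_{k+1}=w_k-\sum_{i\in\mathcal A_k}\beta_k^i\,\tilde\nabla F_i(w_{k-\tau_k^i}),\qquad \beta_k^i\ge0. \tag{1}$$

Here $\mathcal A_k$ is the set of participating UEs and $\tilde\nabla F_i$ is a gradient estimate. The update in [1] is the case of equal weights. We also let a UE that has not received a new model send its gradient again.

### B. Nested Scheduling

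Fix an integer $M\ge3$, and put $\mu_k=1+\frac18\min\{k-1,M-k\}$ for $1\le k\le M$. Write $\tilde\nabla F(w)$ for the estimate computed by a UE that is sent the current model $w$.

> **Algorithm 1:** $\mathrm{Run}(\ell,s)$
>
> 1. If $\ell=0$, set $w\leftarrow w-(\tilde\nabla F(w)+s)/(2L)$ and return.
> 2. Set $z_0=0$. For $k=1,\dots,M$:
>    - call $\mathrm{Run}(\ell-1,\ s+(\mu_k-1)z_{k-1})$;
>    - if $k<M$, set $z_k=(1-1/\mu_k)z_{k-1}+(\tilde\nabla F(w)+s)/\mu_k$.

Here $L$ is the smoothness constant of $F$. The policy is $\mathrm{Run}(\ell,0)$, which takes $M^\ell$ rounds.

The vectors $s$ and $z_k$ only describe the weights. Each is a predetermined nonnegative combination of gradients taken in the calls that are still running. Each of the $\ell$ levels needs at most $M-1$ such gradients, and each gradient stays at one UE until its call returns. One more UE supplies the gradient in line 1. Thus the policy has the form (1) and uses at most $M\ell$ UEs.

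## III. System Model and Problem Formulation

A *policy* fixes all $\mathcal A_k$, $\beta_k^i$ and $\tau_k^i$ before training, knowing $K$ and $L$. At the start of a round, a UE either receives the current model or keeps its copy. Hence

$$\tau_0^i=0,\qquad \tau_k^i\in\{0,\tau_{k-1}^i+1\}.$$

A bandwidth limit is modelled by $|\mathcal A_k|\le A$.

To isolate the effect of scheduling, let every UE return exact gradients of $F$, and define

$$\mathcal R(K,n,A)=\inf_{\text{policies}}\ \sup_{F,\,w_0}\ \frac{\|\nabla F(w_K)\|^2}{L\,(F(w_0)-F^*)}. \tag{P1}$$

The supremum ranges over all dimensions, all convex $L$-smooth $F$ with minimum $F^*$, and all nonoptimal $w_0$. Without convexity, order $1/K$ is optimal for all first-order methods [15], so scheduling cannot improve the exponent.

## IV. Convergence Analysis

### A. Preliminaries

**Assumption 1.** $F$ is convex, $L$-smooth, and has minimum $F^*$.

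**Assumption 2.** Every gradient error $\tilde\nabla F(w)-\nabla F(w)$ in the run has second moment at most $\zeta^2$.

The errors may be biased and dependent. Thus $\zeta$ covers both sampling noise and differences between UEs.

### B. Analysis of the Convergence Bound

The following inequality passes from one level of Algorithm 1 to the next.

**Lemma 1.** *Under Assumption 1, there is $\lambda_\ell\ge(M^2/32)^\ell/(2L)$ with the following property. If $\mathrm{Run}(\ell,s)$ moves the model from $x$ to $y$, and $\phi=F+\langle s,\cdot\rangle$, then*

$$\phi(x)-\phi(y)\ge\frac{\|x-y\|^2}{2\lambda_\ell}+\frac{\lambda_\ell}2\big(\|\nabla\phi(y)\|^2-E\big). \tag{2}$$

*Here $E$ is a combination of the squared norms of the gradient errors. Its coefficients are fixed, nonnegative, and sum to at most $6\cdot5^\ell\ln M$.*

*Proof:* See Appendix A. ∎

**Theorem 1.** *Under Assumptions 1 and 2, the nested policy with $M\ell$ UEs and $K=M^\ell$ rounds satisfies*

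$$\mathbb E\|\nabla F(w_K)\|^2\le\frac{4\cdot32^\ell L\,(F(w_0)-F^*)}{K^2}+6\cdot5^\ell\zeta^2\ln M .$$

*Proof:* Set $s=0$ in (2), use $F(w_K)\ge F^*$, and take expectations. ∎

For a large fixed $M$, both $32^\ell$ and $5^\ell$ are small powers of $K$, and $M\ell=O(\log K)$.

## V. Limits of UE Scheduling

We split the lower bound into the construction of hard functions and a combinatorial problem about the weights. Fix $p\in(p_\star,2)$ and choose $\varepsilon\in(0,\frac12]$ so that

$$\kappa:=\frac{1+\varepsilon}{1-\varepsilon}\le4^{\,p-p_\star}.$$

### A. Problem Decoupling

Rescale $F$ and the weights so that $L=2$. With exact gradients, (1) becomes

$$w_k=w_{k-1}-\sum_{j<k}H(j,k)\nabla F(w_j),\qquad H(j,k)\ge0.$$

A pair $(j,k)$ of positive weight is an *edge* with source $j$ and target $k$. All intervals consist of integers, and $|[a,b]|=b-a$. Let $H(I,I')$ be the total weight of the edges from $I$ to $I'$, and let $U(I)=H(I,I)$.

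The *width* of $J$ is the maximum, over $t$, of the number of sources $j\le t$ in $J$ having an edge to a target $k>t$ in $J$. Every such $w_j$ must be held by a UE in round $t$. Hence $[0,K]$ has width at most $n$.

**Definition 1.** A *relay* on $J=[a,b]$ consists of *stages* $I_i=[a_i,b_i]$, $1\le i\le m$, with $a_1=a$, $b_i<a_{i+1}$ and $b_m=b$. Each stage has a nonempty *core* $[c_i,d_i]\subseteq I_i$. The *gains*

$$y_i=H([d_i,b_i],[a_{i+1},c_{i+1}]),\qquad i<m,$$

must be positive. Each stage is *plain* or *bent*, with *price*

$$u_i=\begin{cases}2+2U(I_i)&\text{if plain},\\ (1+\varepsilon)U[c_i,d_i]+\Gamma\big(1+U(I_i)-U[c_i,d_i]\big)&\text{if bent},\end{cases}$$

where $\Gamma$ is the constant in Lemma 2. Stage $i$ may be bent only if

$$3\le i\le m-1,\qquad y_{i-1}\ge\Gamma\big(1+H([a_{i-1},c_i-1],[c_i+1,b_i])\big). \tag{3}$$

For $\alpha,\alpha'\ge0$, the *cost* is $\prod u_i/\prod y_i$ after adding $\alpha$ to $u_1$ and $\alpha'$ to $u_m$. Let $V_J(\alpha,\alpha')$ be the least cost of a relay on $J$.

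Each stage will correspond to one coordinate of a hard function, and the gains push the model into the next coordinate. Condition (3) and the bent prices involve neither the first nor the last stage. We can therefore modify those two stages when joining relays.

**Lemma 2.** *There is $\Gamma=\Gamma(\varepsilon)\ge2$ such that, for every $H$ and $\alpha>0$, each of the inequalities*

$$\|\nabla F(w_K)\|^2\ge\frac{4\alpha F(w_0)}{V_{[0,K]}(\alpha,0)^2}>0,\qquad F(w_K)\ge\frac{\alpha}{V_{[0,K]}(0,\alpha)^2}$$

*holds for some convex $2$-smooth $F$ with $F^*=F(0)=0$ and some unit vector $w_0$.*

*Proof:* See Appendix B. ∎

### B. Combining Relays

Relays with one or two stages give, for $J=[a,b]$ and $a\le s<s'\le b$,

$$V_J(\alpha,\alpha')\le\alpha+\alpha'+2+2U(J), \tag{4}$$

$$H([a,s],[s',b])\,V_J(\alpha,\alpha')\le(\alpha+2+2U[a,s])(\alpha'+2+2U[s',b]). \tag{5}$$

Classifying edges by their endpoints gives

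$$U(J)\le H([a,s],[s',b])+U[s+1,b]+U[a,s'-1]. \tag{6}$$

**Lemma 3.** *For $a\le t\le b$ and $x>0$,*

$$V_{[a,b]}(\alpha,\alpha')\le\frac8x\,V_{[a,t]}(\alpha,x)\,V_{[t,b]}(x,\alpha').$$

*Proof:* Take optimal relays on the two sides. Let $[a^*,t]$ be the last stage on the left and $[t,b^*]$ the first on the right. Write their factors in the two costs as $u+x$ and $u'+x$.

Let $e$ be a weighted median of the targets in the gain entering $[a^*,t]$, or $e=a$ if there is no such gain. Let $e'$ be a weighted median of the sources in the gain leaving $[t,b^*]$, or $e'=b$ if there is none. Put $Z=H([e,t-1],[t+1,e'])$.

If $Z\le x$, replace the two stages by the plain stage $[e,e']$ with core $\{t\}$. Its factor is at most $u+u'+2x\le2(u+x)(u'+x)/x$.

If $Z>x$, use the plain stages $[a^*,t]$ and $[t+1,b^*]$ with cores $\{e\}$ and $\{e'\}$. Their factors are at most $u$ and $u'$, and the gain between them exceeds $x$.

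In both cases the two neighbouring gains keep at least half their values. ∎

For $Q\ge1$ and $v\ge2$, call $J$ *$(Q,v)$-good* if every subinterval $I$ satisfies

$$U(I)V_I(\alpha,\alpha')\le QP\quad\text{for all }\alpha,\alpha'\ge0,\qquad P:=(\alpha+v)(\alpha'+v). \tag{7}$$

Combining (7) with (4), the latter when $U(I)\le v$, gives

$$V_I(\alpha,v),\ V_I(v,\alpha)\le2Q(\alpha+v)\min\{2,v/U(I)\}. \tag{8}$$

Suppose that $[a,t]$ and $[t,b]$ satisfy (7) with constants $Q_1$ and $Q_2$. Lemma 3 with $x=v$ then yields

$$U[t,b]\,V_{[a,b]}(\alpha,\alpha')\le32Q_1Q_2\min\{2,v/U[a,t]\}\,P. \tag{9}$$

The same holds with the roles of $[a,t]$ and $[t,b]$ exchanged.

**Lemma 4.** *The union of two $(Q,v)$-good intervals meeting at an endpoint $t$ is $(Q',v)$-good, where $Q'=2\cdot10^5Q^2$.*

*Proof:* We prove (7) for subintervals $[a,b]$ by induction on their length, and may assume $a<t<b$. Put $\tau=128Qv$. Let $s$ be the largest point of $[a,t]$ with $U[a,s]\le\tau$. Let $s'$ be the smallest point of $[t+1,b]$ with $U[s',b]\le\tau$.

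Multiply (6) by $V_{[a,b]}(\alpha,\alpha')$. By (5), the first term on the right is at most $(257Q)^2P$.

If $s<t$, then $U[a,s+1]>\tau$. Splitting at $s+1$ in (9) and using the induction hypothesis bounds the second term by $Q'P/4$. If $s=t$, splitting at $t$ bounds it by $64Q^2P\le Q'P/4$. The third term has the same bound, by considering $s'>t+1$ and $s'=t+1$. The total is at most $Q'P$. ∎

The constant in Lemma 4 is too large to be paid at every step. The next lemma removes it at the expense of a larger $v$.

**Lemma 5.** *Let $J=[a,b]$ be $(Q,v)$-good. For some $C_1=C_1(Q,\varepsilon)\ge1$ and $v'=C_1v$, one of the following holds.*

1. *(Cut.) There are $s<s'$ in $J$ with $U[a,s],U[s',b]\le v'$ and $H([a,s],[s',b])\ge(1-\varepsilon)U(J)$.*
2. *(Amplifier.) $U(J)V_J(\alpha,\alpha')\le\frac14(\alpha+v')(\alpha'+v')$ for all $\alpha,\alpha'\ge0$.*

*Proof:* Put $\tau=256Q^2v/\varepsilon$ and $v'=9\tau/\varepsilon$. If $U(J)\le2\tau/\varepsilon$, then $v'\ge4U(J)+2$, and (4) shows that $J$ is an amplifier.

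Otherwise, let $s<b$ be largest with $U[a,s]\le\tau$, and let $s'>s$ be smallest with $U[s',b]\le\tau$. If these do not form a cut, (6) shows that $U[s+1,b]$ or $U[a,s'-1]$ exceeds $\varepsilon U(J)/2>\tau$.

In the first case use $U[a,s+1]>\tau$. In the second case $s'-1>s$, so $U[s'-1,b]>\tau$. Either way, (9) gives $\frac\varepsilon2U(J)V_J\le32Q^2vP/\tau=\varepsilon P/8$. ∎

### C. The Number of UEs

We need one fact about lists $z_0,y_1,z_1,\dots,y_R,z_R$ with $z_r>0$ and $y_r\ge0$. A *selection* deletes some positive entries $y_r$, splitting the list into segments. Its cost is the product of the segment sums and of the factors $\kappa/y_r$ over the deleted entries. Let $\Phi(\alpha,\alpha')$ be the least cost after adding $\alpha$ to $z_0$ and $\alpha'$ to $z_R$.

**Lemma 6.** *Let $U^*=\sum z_r+\sum y_r$ and $z=(\sum z_r^{1/p})^p$. Then $U^*\Phi(\alpha,\alpha')\le256(\alpha+z)(\alpha'+z)$.*

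*Proof:* See Appendix C. ∎

**Lemma 7.** *Let $Q=2048$. There is $C=C(p)\ge1$ such that every interval $J$ of width at most $n$, with $|J|\ge1$, is $(Q,2C^n|J|^p)$-good.*

*Proof:* We use induction on $n$. For $n=0$ there are no edges. Let $n\ge1$ and $B=2C^{n-1}$. Subintervals have no greater width or length, so it suffices to prove (7) for $J=[a,b]$ itself. Only edges inside $J$ are considered. The constants introduced below depend only on $p$.

**Step 1: Blocks.** Set $t_0=a$. While $t_r<b$, let $t_{r+1}$ be the maximum of $t_r+1$ and all targets of edges with source below $t_r$. Call $[t_r,t_{r+1}]$ a *block*.

If a block has length greater than one, some source before it has an edge to its right endpoint. That source counts towards the width of $J$ throughout the block. The block therefore has width at most $n-1$. A block of length one is $(1,2)$-good by (5).

By the induction hypothesis and two rounds of Lemma 4, every union $G$ of at most four consecutive blocks is $(Q'',B|G|^p)$-good, for an absolute constant $Q''$.

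An edge $(j,k)$ *crosses* $t_r$ if $j<t_r<k$. By construction, such an edge lies in $[t_{r-1},t_{r+1}]$.

**Step 2: Clusters.** Put $N_r=t_{r+5}-t_{r-5}$, truncating indices at the ends, so that $\sum N_r\le10|J|$. Let $T=1000Q''^2$. Call $t_r$ *heavy* if its crossing weight exceeds $TBN_r^p$. Divide $J$ into *clusters* at the block boundaries that are not heavy.

We claim that every cluster $D$ is a cut or an amplifier with $v'=C_1B|D|^p$, where $C_1=C_1(Q'',\varepsilon)$. For at most four blocks, this is Lemma 5.

Suppose that $D$ has $h\ge5$ blocks. Some adjacent pair contains weight at least $U(D)/h$. Partition the blocks into $g\ge2$ groups of two or three consecutive blocks, keeping that pair in one group $G_0$. Then $h\le3g$. Every group contains a heavy boundary. Thus neighbouring groups $G,G'$ satisfy

$$U(G),\,U(G')>Tx,\qquad x:=B\max\{|G|,|G'|\}^p.$$

Apply Lemma 3 with this $x$ at each junction, and apply (7) to each group. A junction contributes at most $(8/x)(2x)^2=32x$. Pair it with the factor $Q''/U(G)$ of the adjacent group farther from $G_0$. With $v=B|D|^p$, we obtain

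$$U(D)V_D\le3gQ''(32Q''/T)^{g-1}P\le P/4.$$

Hence $D$ is an amplifier, which proves the claim.

**Step 3: Reduction to a list.** Let the clusters be $D_1,\dots,D_R$, and put $v_r=C_1B|D_r|^p$. Assign each cluster one of its valid types. Let $Z_r$ be the crossing weight between $D_r$ and $D_{r+1}$. Treat $Z_0,Z_R,v_0,v_{R+1}$ as zero, and define

$$\nu_r=1+Z_r+v_r+v_{r+1},\qquad z_r=5\Gamma\nu_r,\qquad y_r=\begin{cases}U(D_r)&\text{if }U(D_r)\ge2\Gamma\nu_r,\\0&\text{otherwise.}\end{cases}$$

The entry $z_r$ covers $Z_r$ and any discarded $U(D_r)$, with $2\Gamma\nu_r$ to spare. In particular, $U^*\ge U(J)+1$. Subadditivity of $x^{1/p}$ and the bound on $\sum N_r$ give $z\le C_2B|J|^p$.

It remains to prove

$$V_J(\alpha,\alpha')\le8\Phi(\alpha,\alpha'), \tag{10}$$

because Lemma 6 then completes the induction with $C=C_2$.

**Step 4: Assembly.** For the empty selection, (4) suffices. Given a nonempty selection, put a relay on each selected cluster. On a cut, use the two stages $[a,s]$ and $[s',b]$ from Lemma 5. The relays on amplifiers will be chosen below.

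Merge the last stage in each selected cluster, the first stage in the next, and the stretch between these clusters. Take that stretch, possibly a single point, as the core. If one-stage relays cause several stretches to merge, take any of them. Extend the outermost stages to the ends of $J$. No gain decreases.

Consider consecutive selected clusters $D_r,D_{r'}$, and let $S$ be the sum of the segment between $y_r$ and $y_{r'}$. The merge adds edge weight at most

$$W=\sum_{r\le j<r'}Z_j+\sum_{r<j<r'}U(D_j),\qquad\text{and}\qquad S\ge W+\Gamma(\nu_r+\nu_{r'-1}). \tag{11}$$

Make the merged stage bent if both clusters are cuts and $D_r$ is not the first selected cut. Its index is then between $3$ and $m-1$. Its incoming gain is at least $(1-\varepsilon)y_r\ge\Gamma(1+Z_r)$, so (3) holds. The weight in the stage that is not inside its core is at most $v_r+Z_r+Z_{r'-1}+v_{r'}$. By (11), its price is at most $(1+\varepsilon)S$.

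Make all other merged stages plain. Bound each such price by the sum of the prices merged, plus twice the added weight.

With the other relays fixed, the resulting cost bound depends on the relay in an amplifier $D_r$ only through that relay's cost at some pair of nonnegative arguments. Minimizing over this relay therefore lets us replace it, in the bound, by two prices $v_r$ and a gain $4y_r$. The bound keeps its form, so we can do this for each amplifier in turn.

By (11), every plain segment now has price at most twice its sum. The same estimate holds at the two ends. The factor $4$ in an amplifier's gain pays for its two adjacent segments. At most three factors of $2$ remain: one at each end, and one after the first selected cut. Every cut has gain at least $(1-\varepsilon)y_r$ and precedes at most one bent segment, so it contributes at most $\kappa/y_r$. This proves (10). ∎

**Theorem 2.** *For every $p>p_\star$ there is $C_p$ such that, for all $n,K\ge1$ and every policy with $n$ UEs, each of the inequalities*

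$$\|\nabla F(w_K)\|^2\ge\frac{L\,(F(w_0)-F^*)}{C_p^{\,n}K^p},\qquad F(w_K)-F^*\ge\frac{L\,\|w_0-w^*\|^2}{C_p^{\,n}K^p}$$

*holds for some convex $L$-smooth $F$ with minimizer $w^*$ and some nonoptimal $w_0$. This is so even with identical UEs, exact gradients and $A=n$.*

*Proof:* We may assume $p<2$. Put $v=2C^nK^p$. Lemma 7 and (8) give $V_{[0,K]}(v,0),\,V_{[0,K]}(0,v)\le4Qv$. Apply Lemma 2 with $\alpha=v$, and undo the scaling. ∎

**Corollary 1.** *Let $A=A(K)\ge1$ be arbitrary. As $K\to\infty$,*

$$\mathcal R(K,n,A)=\begin{cases}K^{-p_\star+o(1)}&\text{if }1\le n=o(\log K),\\K^{-2+o(1)}&\text{if }n/\log K\to\infty.\end{cases}$$

*For each fixed $q\in(p_\star,2)$, the least $n$ with $\mathcal R(K,n,A)\le K^{-q}$ is $\Theta(\log K)$.*

*Proof:* For $K=2^j-1$, [6] gives positive stepsizes for gradient descent with $\|\nabla F(w_K)\|^2=O(K^{-p_\star})L(F(w_0)-F^*)$ on all convex $L$-smooth $F$. This uses one UE, and other horizons follow by adding rounds of zero weight. Theorem 2 now gives the first case. With $p\in(p_\star,q)$, it also shows that rate $K^{-q}$ needs $n=\Omega(\log K)$.

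Conversely, fix $M$ with $M^{2-q}>32$. Replace each round of Algorithm 1 by $M\ell$ rounds with one upload each, sending no new models in between. Take the largest $\ell$ with $\ell M^{\ell+1}\le K$. Then $M^\ell=K^{1-o(1)}$, and Theorem 1 gives rate $K^{-q}$ for large $K$ with $O(\log K)$ UEs.

Finally, on $F(w)=\lambda w^2/2$, any policy has $w_K=\pi(\lambda)w_0$, where $\deg\pi\le K$ and $\pi(0)=1$. The ratio in (P1) is $2\lambda\pi(\lambda)^2/L$, whose derivative at zero is $2/L$. Markov's polynomial inequality on $[0,L]$ gives $\mathcal R\ge(2K+1)^{-2}$. The second case follows. ∎

## VI. Conclusions

The number of model copies held by the UEs decides whether staleness can improve the convergence exponent. With $o(\log K)$ UEs it cannot, however old the gradients are allowed to be. With $O(\log K)$ UEs, any exponent below $2$ is attainable.

These results count rounds and concern predetermined nonnegative weights. They do not cover adaptive or signed weights, or wall-clock constraints on individual UEs. The exact exponent for $n=c\log K$, as a function of $c$, remains open.

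## Appendix

### A. Proof of Lemma 1

For $\ell=0$, put $\lambda=1/(2L)$, so that $x-y=\lambda(\nabla\phi(x)+\epsilon)$ with gradient error $\epsilon$. Convexity and smoothness give

$$\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\ge\lambda\|\nabla\phi(x)-\nabla\phi(y)\|^2\ge\frac{\|x-y-\lambda\nabla\phi(y)\|^2}{2\lambda}-\lambda\|\epsilon\|^2.$$

This is (2) with $E=2\|\epsilon\|^2$.

**Coefficient estimates.** Let $W_k=\sum_{j\ge k}\mu_j$ and $D_k=W_k-\mu_k^2$. With $j=M-k+1$,

$$W_k\ge j+\tfrac18\lfloor(j-1)^2/4\rfloor\ge j(j+30)/32.$$

Hence $W_1\ge M^2/32$ and $\sum_k1/W_k<5$.

The sum $W_k$ contains each of $1,\frac98,\dots,\mu_k$. Thus $W_k\ge(8\mu_k-7)(\mu_k+1)/2$, which gives $D_k\ge3(\mu_k^2-1)$. Also $D_1\ge2$ and $D_M=0$. For $k\le M-2$ we have $D_k-D_{k+1}\le4\mu_k/3$, so

$$(\mu_{k+1}-1)^2\frac{D_k}{D_{k+1}}\le\Big(\mu_k-\frac78\Big)^2+\frac{4\mu_k}9\le\mu_k^2-\frac{\mu_k}2. \tag{12}$$

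Moreover,

$$\sum_{k<M}\frac{2\mu_k-1}{D_k}\le\frac12+2\sum_{1\le j\le M/2}\frac{16}{3j}\le16\ln M. \tag{13}$$

**Induction step.** Put $\lambda=\lambda_{\ell-1}$ and $\lambda_\ell=\lambda W_1$. Let $y_0=x$, and let $y_k$ be the model after the $k$th inner call. Write $g_k=\nabla\phi(y_k)$ and $s_k=(\mu_k-1)z_{k-1}$, and let $\epsilon_k$ be the error in the gradient used to form $z_k$. Define

$$\sigma_1=\frac{x-y}{\lambda_\ell},\qquad \sigma_{k+1}=\frac{W_{k+1}\sigma_k+\mu_kg_k}{W_k},\qquad P_k=\frac{\phi(y_{k-1})-\phi(y)-\langle\sigma_k,y_{k-1}-y\rangle}{W_k},$$

with $W_{M+1}=P_{M+1}=0$. Note that $\sigma_{M+1}=g_M$.

Convexity gives $\phi(y_k)-\phi(y)\le\langle g_k,y_k-y\rangle$, and therefore

$$\phi(y_k)-\phi(y)-\langle\sigma_k,y_k-y\rangle\ge W_kP_{k+1}.$$

Apply (2) to the $k$th inner call, with error term $E_k$. For $d=y_{k-1}-y_k$, use $\|d\|^2/(2\lambda)\ge\langle\sigma_k+s_k,d\rangle-\frac\lambda2\|\sigma_k+s_k\|^2$. Together these yield

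$$P_k-P_{k+1}\ge\frac\lambda{2W_k}\big(\|g_k+s_k\|^2-\|\sigma_k+s_k\|^2-E_k\big). \tag{14}$$

Put $e_k=g_k-\sigma_k$ and $\xi_k=z_{k-1}-\sigma_k$. Expanding the squares gives

$$\frac{\|g_k+s_k\|^2-\|\sigma_k+s_k\|^2}{W_k}=\|\sigma_{k+1}\|^2-\|\sigma_k\|^2+r_k,$$

where $W_kr_k=2(\mu_k-1)\langle\xi_k,e_k\rangle+(D_k/W_k)\|e_k\|^2$. In particular, $r_M=0$.

For $k<M$ we have $\mu_k\xi_{k+1}=(\mu_k-1)\xi_k+(D_k/W_k)e_k+\epsilon_k$. Consequently,

$$\begin{aligned}D_kr_k&=\|\mu_k\xi_{k+1}-\epsilon_k\|^2-(\mu_k-1)^2\|\xi_k\|^2\\&\ge(\mu_k^2-\mu_k/2)\|\xi_{k+1}\|^2-(\mu_k-1)^2\|\xi_k\|^2-(2\mu_k-1)\|\epsilon_k\|^2.\end{aligned}$$

Divide by $D_k$ and sum. By (12) and $\mu_1=1$, every $\|\xi_k\|^2$ has a nonnegative total coefficient. Summing (14), multiplying by $W_1$ and substituting $\sigma_1$ now gives (2) with

$$E=\sum_k\frac{E_k}{W_k}+\sum_{k<M}\frac{2\mu_k-1}{D_k}\|\epsilon_k\|^2.$$

By (13), the coefficient sums satisfy $\rho_0=2$ and $\rho_\ell\le5\rho_{\ell-1}+16\ln M$. Hence $\rho_\ell\le6\cdot5^\ell\ln M$. ∎

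### B. Proof of Lemma 2

Take a relay attaining the relevant value of $V_{[0,K]}$. For the second inequality, add $\alpha$ to $u_m$. Use coordinates $x_1,\dots,x_{m+1}$, start at the first unit vector, and set

$$\delta_1=1/u_1,\qquad \delta_i=\delta_{i-1}y_{i-1}/u_i.$$

The function $F$ is a sum of $m$ *links*. Link $i$ is the Moreau envelope, with parameter one, of a convex function $\sigma_i(x_i,x_{i+1})\ge0$ with $\sigma_i(0,0)=0$. Links are $1$-smooth, and links of equal parity use disjoint coordinates. Thus $F$ is convex and $2$-smooth, with $F^*=F(0)=0$.

Write the gradient of link $i$ as $(g,-h)$. We add the links in order, ensuring two properties:

- $g\ge0$ and $0\le h\le2\delta_i$ everywhere;
- along the run, the gradient vanishes before time $a_i$, and $h\ge\delta_i$ on $[d_i,b_i]$.

Adding link $i$ will change no gradient before time $a_i$, so the earlier links keep these properties.

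For $i>1$, let $\theta$ be the value of $x_i$ at time $a_i-1$ in the run with the first $i-1$ links. In that run $x_i$ is nondecreasing from zero and $x_{i+1}=0$. Link $i-1$ never lowers $x_i$. Through edges with targets in $[a_i,c_i]$, it raises $x_i$ by at least $\delta_{i-1}y_{i-1}=\delta_iu_i$. For $i=1$, put $\theta=0$; the starting point supplies the same amount.

**Plain stage.** Take $\sigma_i=\delta_i(x_i-x_{i+1}-\theta)_+$. Then $g=h$ is $(x_i-x_{i+1}-\theta)/2$ clipped to $[0,\delta_i]$. This vanishes before $a_i$. On $[c_i,b_i]$,

$$x_i-x_{i+1}-\theta\ge\delta_i\big(u_i-2U(I_i)\big)\ge2\delta_i, \tag{15}$$

so $h=\delta_i$.

**Bent stage.** Drop the index from $a_i,b_i,c_i,d_i,u_i$. First replace the preceding function by

$$\sigma_{i-1}\big(x_{i-1},\min\{x_i,\theta+2\delta_{i-1}\}\big).$$

This is convex and no smaller than before, since $\sigma_{i-1}$ is nonincreasing in $x_i$. The proximal map raises $x_i$ by an amount in $[0,2\delta_{i-1}]$. Hence the envelope's gradient is unchanged where $x_i\le\theta$. Where $x_i>\theta+2\delta_{i-1}$, its $x_i$-component is zero, and we say that link $i-1$ is *off*.

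Put $\gamma=\varepsilon/14$, $s=2/\gamma$ and $\bar\delta=\delta_i/(1-2\gamma)$. For a parameter $r\ge4\gamma u$, define

$$X=\frac{x_i-\theta}{\bar\delta}-r,\qquad Y=\gamma^2u-\frac{x_{i+1}}{\bar\delta},\qquad \sigma_i=\bar\delta^{\,2}\max_{(g,h)\in\mathcal D}\big(gX+h(Y-\gamma)\big),$$

where $\mathcal D=\{(g,h):0\le h\le2sg,\ g^2+(h+\gamma)^2\le1\}$.

From now on, measure $(g,h)$ in units of $\bar\delta$. It is then the projection of $(X,Y-\gamma)$ onto $\mathcal D$. Both this projection and $\sigma_i$ vanish when $x_i\le\theta$ and $x_{i+1}=0$, because $r\ge2s\gamma^2u$.

Suppose that $1\le Y\le2sX$, and put $\rho=\sqrt{X^2+Y^2}$. If $Y/\rho\ge\gamma$, the projection is $(X/\rho,Y/\rho-\gamma)$. Otherwise it has $h=0$. In this region, therefore,

$$h=(Y/\rho-\gamma)_+\le(1-\gamma)(Y/X)\,g. \tag{16}$$

Let $\lambda=1-\gamma/2$ and $s_j=\gamma\lambda^{-j}$. Let $N$ be the least index with $s_N>s$, and put

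$$Y_{\min}=\tfrac12(\gamma/4)^N\gamma^2u,\qquad \eta=3u/\Gamma\ge3.$$

Choose $\Gamma\ge2$, depending only on $\varepsilon$, so that $Y_{\min}\ge4s\eta$ and $2/\Gamma<4\gamma$. By (3), $2\delta_{i-1}/\bar\delta\le2u/\Gamma<r$. Thus link $i-1$ is off whenever $X>0$.

Edges of the stage that are not inside its core move $X$ and $Y$ by at most $u/\Gamma$ through link $i$. As long as link $i-1$ has been off since time $c$, its later contributions raise $X$ by at most $2u/\Gamma$, again by (3). Call these contributions *perturbations*. Their total size in each coordinate is at most $\eta$. All remaining motion after time $c$ comes from core edges, each of which subtracts its weight times the value of $(g,h)$ at its source.

*Choice of $r$.* We have $U(I_i)\le u/(1+\varepsilon)\le(1-7\gamma)u$. For $r=4\gamma u$, it follows that on $[c,d]$,

$$X\ge(1-2\gamma)u-U(I_i)-r\ge\gamma u,$$

and so $sX>Y$. For large $r$, the reverse inequality holds. The run depends continuously on $r$, so we can choose $r$ with

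$$\min_{t\in[c,d]}\big(sX(t)-Y(t)\big)=0. \tag{17}$$

*Claim: $Y\ge Y_{\min}$ on $[c,d]$.* Suppose that $T$ is the first time at which this fails. On $[c,T-1]$, (16) applies and link $i-1$ is off. Let $t_j$ be the first time in $[c,T-1]$ with $Y\ge s_jX$, or $T$ if there is none. By (17), $t_N=T$. We show that

$$Y(t_j)\ge\tfrac12(\gamma/4)^j\gamma^2u,\qquad 0\le j\le N, \tag{18}$$

which is a contradiction at $j=N$.

At core times before $t_0$ we have $h=0$. Hence $Y(t_0)\ge\gamma^2u-\eta$, which gives (18) for $j=0$. The step from $j$ to $j+1$ is immediate if $t_j=T$.

Otherwise $s_j\le s$. At core times before $t_{j+1}$, (16) gives $h\le(1-\gamma)s_{j+1}g\le\lambda s_jg$. Core edges with targets up to $t_{j+1}$ therefore cannot decrease $Y-\lambda s_jX$, however stale their gradients are. Thus

$$Y(t_{j+1})-\lambda s_jX(t_{j+1})\ge\frac\gamma2Y(t_j)-2s\eta\ge\tfrac12(\gamma/4)^{j+1}\gamma^2u.$$

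By (17), the left side is at most $(1-\lambda s_j/s)Y(t_{j+1})$, and this coefficient lies in $(0,1)$. This proves (18) and the claim.

*Exit.* We now have $X(d)\ge Y_{\min}/s\ge4\eta$. On $[d,b]$, it follows that $X\ge X(d)-\eta\ge X(d)/2>0$, so link $i-1$ stays off. On the same interval,

$$2s\eta\le Y\le Y(d)\le2sX.$$

The quantity $sX-Y$ vanishes at some core time, and core edges cannot increase it. Hence $sX-Y\le2s\eta\le Y$ on $[d,b]$, that is, $X\le\gamma Y$. By (16), $h\ge1-2\gamma$. In the original units this is $h\ge\delta_i$, as required. Also $h\le\bar\delta\le2\delta_i$ everywhere.

**Conclusion.** The last coordinate occurs only in link $m$, so $\|\nabla F(w_K)\|\ge\delta_m$. Also $0<F(w_0)\le1/u_1$. For the first inequality of the lemma,

$$\frac{\|\nabla F(w_K)\|^2}{F(w_0)}\ge u_1\delta_m^2=\frac{(u_1+\alpha)^2}{u_1V_{[0,K]}(\alpha,0)^2}\ge\frac{4\alpha}{V_{[0,K]}(\alpha,0)^2}.$$

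For the second, $\delta_m=1/V_{[0,K]}(0,\alpha)$. The left side of (15) for link $m$ is at least $(2+\alpha)\delta_m$ at time $K$. That link then has value at least $(1+\alpha)\delta_m^2$. ∎

### C. Proof of Lemma 6

**A scalar inequality.** For $x\in[0,1]$,

$$(1+x^{p_\star})\big(1+(1-x)^{p_\star}\big)\le2. \tag{19}$$

To see this, put $k(x)=x+x^{1-p_\star}$. The derivative of the left side has the sign of $k(1-x)-k(x)$. On $(0,\frac12]$ this difference is concave, tends to $-\infty$ at zero, and vanishes at $\frac12$. The left side of (19) is therefore maximized on $[0,\frac12]$ at an endpoint, where it equals $2$.

Since $\kappa\le4^{p-p_\star}$, (19) implies $x^p+(1-x)^p+\kappa x^p(1-x)^p\le1$. By monotonicity, for $a,b>0$,

$$a+b+\kappa ab=1\quad\Longrightarrow\quad a^{1/p}+b^{1/p}\ge1. \tag{20}$$

**The bound $\Phi(0,0)\le z$.** We follow the extremal argument of [8], allowing unequal $z_r$. Use induction on $R$, the case $R=0$ being trivial.

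The least cost is continuous in $y\in[0,\infty)^R$. It tends to zero as $\|y\|\to\infty$: pass to a subsequence and select the unbounded coordinates. Take $y$ maximizing it, with value $\Phi$.

Adding $r$ to a selection multiplies its cost by $\kappa ab/(y_r(a+b+y_r))$, where $a,b$ are the sums of the two new segments. This factor increases strictly with $a$ and $b$. The logarithm of the cost is therefore submodular, strictly so on disjoint nonempty selections. It follows that any two nonempty optimal selections have a nonempty optimal intersection.

Some nonempty selection is optimal, since otherwise slightly increasing $y_1$ would increase $\Phi$. Let $T_0$ be the intersection of all such selections.

The empty selection is also optimal, since otherwise slightly decreasing a coordinate in $T_0$ would increase $\Phi$. If $T_0$ had two elements, we could slightly increase the sum of the corresponding coordinates while decreasing their product. This would again increase every optimal cost.

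Thus $T_0=\{r\}$. With $a,b$ the sums on the two sides of $y_r$,

$$\Phi=a+b+y_r=\kappa ab/y_r.$$

The empty selection is optimal on each side, so induction gives $a^{1/p}+b^{1/p}\le z^{1/p}$. Applying (20) to $a/\Phi$ and $b/\Phi$ yields $\Phi\le z$.

**The product bound.** The preceding bound gives $\Phi(\alpha,\alpha')\le3(\alpha+\alpha'+z)$. This proves the lemma when $U^*\le12z$.

Otherwise $\Phi(U^*/8,U^*/8)<U^*$, so a selection attaining this value is nonempty. Its two end segments have sums at least $U^*/8$. The product of its other factors is therefore at most $64/U^*$.

Keep this selection, change the added amounts to $\alpha$ and $\alpha'$, and select optimally inside the two end segments. By the preceding bound, they cost at most $2(\alpha+z)$ and $2(\alpha'+z)$. The total is at most $256(\alpha+z)(\alpha'+z)/U^*$. ∎

## References

[1] C. You, D. Feng, K. Guo, H. H. Yang, C. Feng, and T. Q. S. Quek, "Semi-synchronous personalized federated learning over mobile edge networks," arXiv:2209.13115, 2022.

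[2] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," *NeurIPS*, 2022.

[3] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," arXiv:2206.07638, 2022.

[4] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," arXiv:1605.09774, 2016.

[5] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Math. Program.*, 2025.

[6] B. Grimmer, K. Shu, and A. L. Wang, "Accelerated objective gap and gradient norm convergence for gradient descent via long steps," *INFORMS J. Optim.*, 2025.

[7] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.

[8] M. Jung, H. Cho, and C. Yun, "Stronger lower bounds for (non-)anytime acceleration of gradient descent," arXiv:2609.04032, 2026.

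[9] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," arXiv:2609.09152, 2026.

[10] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[11] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," *NeurIPS*, 2015.

[12] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, 2021.

[13] J. Kim, A. Ozdaglar, C. Park, and E. K. Ryu, "Time-reversed dissipation induces duality between minimizing gradient norm and function value," *NeurIPS*, 2023.

[14] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[15] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.
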